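\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}

\title{\textbf{Non-singleton farsighted stable sets in matching markets with couples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study couples markets with strict preferences and one position per hospital.
Atay, Funck, Mauleon and Vannetelbosch proved that the farsighted stable sets
with one element are given by the stable matchings. We extend their theorem to a
characterization of all farsighted stable sets, and show that the general case
does not reduce to stability. First, we construct a marriage market, and a market
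with responsive couples, in which thirty unstable matchings form a farsighted
stable set. This contradicts the published statement that farsighted stable sets
of marriage markets are singletons. Second, when couples' preferences are
unrestricted, it is NEXP-complete to decide whether a farsighted stable set
exists, and whether a given matching belongs to one. Unconditionally, neither
property has short certificates that can be checked in polynomial time.
\end{abstract}

\section{Introduction}

In the marriage markets of Gale and Shapley (1962) a stable matching always
exists. The guarantee is lost when couples apply for pairs of positions (Roth,
1984), and deciding whether a stable matching exists becomes NP-complete (Ronn,
1990). Existence is recovered when couples have responsive preferences (Klaus and
Klijn, 2005).

Stability only considers the immediate outcome of a deviation. The indirect
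dominance relation of Harsanyi (1974) and Chwe (1994) lets agents evaluate a
deviation by the outcome that is eventually reached. A farsighted stable set is a
von Neumann--Morgenstern stable set for this relation.

Farsighted stable sets with one element are well understood. They correspond to
the stable matchings in marriage markets (Mauleon, Vannetelbosch and Vergote,
2011) and in roommate markets (Klaus, Klijn and Walzl, 2011).\footnote{Related
results on singletons are due to Diamantoudi and Xue (2003) for hedonic games and
to Roketskiy (2012) for matching with contracts. Do\u{g}an and Ehlers (2026)
prove the existence of stable sets in two-sided one-to-one markets with both
myopic and farsighted agents.} The main theorem of Atay, Funck, Mauleon and
Vannetelbosch (2025) establishes the same correspondence for couples markets.

Much less is known about larger sets. Atay et al.\ (2025) rule out sets with two
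elements. They give couples markets with a three-element farsighted stable set,
and a market with no farsighted stable set. Klaus, Klijn and Walzl (2011) give
similar roommate examples, and leave open whether a roommate market with a stable
matching can have a non-singleton farsighted stable set. For marriage markets,
Theorem~2 of Mauleon, Vannetelbosch and Vergote (2011) states that there are no
such sets. What remains of the link between stability and farsighted stability
once the restriction to singletons is dropped?

We give three results. Theorem~\ref{thm:char} characterizes the farsighted stable
sets of a couples market, whatever their size, without reference to sequences of
deviations. The theorem of Atay et al.\ is its one-element case. The proof refines
the descriptions of indirect dominance in the three papers just discussed, and the
result is the tool for our two main contributions.

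Theorem~\ref{thm:marriage} shows that the restriction to singletons matters even
without complementarities. There are marriage markets, and markets with responsive
couples, with farsighted stable sets made of exponentially many unstable
matchings. Hence Theorem~2 of Mauleon, Vannetelbosch and Vergote (2011) is false,
and the question of Klaus, Klijn and Walzl (2011) has a positive answer. The
counterexample rests on two $3\times5$ tables and can be checked by hand.

Theorem~\ref{thm:nexp} shows that, with unrestricted preferences of couples, the
existence of a farsighted stable set is complete for nondeterministic exponential
time (NEXP). So is the membership of a given matching in some farsighted stable
set, even if the market has a stable matching. For singletons these two questions
are in NP and in P, respectively. Since $\mathrm{NP}\neq\mathrm{NEXP}$, no
criterion as easy to verify as stability answers them in general. We know of no
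earlier hardness result for farsighted stable sets of matchings. The closest work
is by Faenza, Stein and Wan (2022), who prove co-NP-hardness results for myopic
von Neumann--Morgenstern stable sets in roommate markets.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:fss} proves the
characterization. Section~\ref{sec:resp} treats marriage markets and responsive
couples, and Section~\ref{sec:gen} treats unrestricted preferences.
Section~\ref{sec:conc} lists open questions.

\section{Matching with couples}\label{sec:model}

We use the model of Atay et al.\ (2025), writing matchings as sets of pairs. There
is a finite set $H$ of hospitals, each with one position, and a finite set $S$ of
students, partitioned into a set $C$ of couples. We allow a ``couple'' to have a
single member. If all of them do, the market is a \emph{marriage market}. The
\emph{agents} are the elements of $H\cup C$.

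A \emph{matching} is a set $\mu\subseteq S\times H$ in which no student and no
hospital appears twice. For an agent $i$, let $\mu_i$ be the set of pairs of $\mu$
that involve $i$. Agent $i$ has a strict linear order $\succ_i$ over the possible
values of $\mu_i$, and those preferred to $\emptyset$ are \emph{acceptable}. A
matching is \emph{admissible} if $\mu_i\succeq_i\emptyset$ for all
$i$.\footnote{This is weaker than individual rationality, which also requires
that no couple gains by giving up one of its two positions.}

\begin{definition}
A nonempty coalition $T\subseteq H\cup C$ can \emph{enforce} $\nu$ over $\mu$ if
$T$ contains both agents involved in each pair of $\nu\setminus\mu$, and at least
one agent involved in each pair of $\mu\setminus\nu$. If moreover
$\nu_i\succ_i\mu_i$ for all $i\in T$, then $\nu$ \emph{directly dominates} $\mu$.
A matching is \emph{stable} if no matching directly dominates it.
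\end{definition}

A \emph{placement} of a couple $c$ is a nonempty matching whose students all
belong to $c$. We write $(h,h')$ for the placement that sends the first member to
$h$ and the second to $h'$, with $u$ for unemployment. A placement $\pi$ of $c$
\emph{blocks} $\mu$ if $\pi\succ_c\mu_c$ and $\pi_h\succeq_h\mu_h$ for every
hospital $h$ that appears in $\pi$. In a marriage market this is the usual
blocking pair.

\begin{lemma}\label{lem:stable}
A matching is stable if and only if it is admissible and no placement blocks it.
\end{lemma}

\begin{proof}
If $\emptyset\succ_i\mu_i$, then $\mu\setminus\mu_i$ directly dominates $\mu$
through $\{i\}$. If a placement $\pi$ of $c$ blocks $\mu$, delete from $\mu$ all
pairs involving $c$ or a hospital of $\pi$, and add $\pi$. The result directly
dominates $\mu$ through $c$ and the hospitals of $\pi\setminus\mu$.

Conversely, let $\mu$ be admissible and let $\nu$ directly dominate $\mu$ through
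$T$. A hospital in $T$ receives a new student, so $T$ contains a couple $c$. Then
$\nu_c\succ_c\mu_c\succeq_c\emptyset$, and each pair of $\nu_c$ either lies in
$\mu$ or has its hospital in $T$. So $\nu_c$ blocks $\mu$.
\end{proof}

\section{Farsighted stable sets}\label{sec:fss}

\begin{definition}
A matching $\mu$ \emph{indirectly dominates} a matching $\nu\neq\mu$, written
$\mu\gg\nu$, if there are matchings $\nu=\nu^0,\dots,\nu^\ell=\mu$ and coalitions
$T_0,\dots,T_{\ell-1}$ such that, for each $k<\ell$, $T_k$ can enforce $\nu^{k+1}$
over $\nu^k$ and $\mu_i\succ_i\nu^k_i$ for all $i\in T_k$.
\end{definition}

\begin{definition}
A set $V$ of matchings is a \emph{farsighted stable set} if no member of $V$
indirectly dominates another (internal stability), and every matching outside $V$
is indirectly dominated by a member of $V$ (external stability).
\end{definition}

\begin{lemma}\label{lem:adm}
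Every member of a farsighted stable set is admissible.
\end{lemma}

\begin{proof}
Let $\mu\in V$ with $\emptyset\succ_i\mu_i$, and put $\nu=\mu\setminus\mu_i$. Then
$\nu\gg\mu$, so $\nu\notin V$, and some $\mu'\in V$ satisfies $\mu'\gg\nu$. Along
the sequence from $\nu$ to $\mu'$, agent $i$ stays unmatched until it first
belongs to a moving coalition. If that never happens, $\mu'_i=\emptyset$. If it
does, $\mu'_i\succ_i\emptyset$. In both cases $\mu'_i\succ_i\mu_i$. Putting the
move of $\{i\}$ from $\mu$ to $\nu$ in front of the sequence gives $\mu'\gg\mu$,
which violates internal stability.
\end{proof}

For matchings $\mu,\nu$ and a couple $c$, let
\[
\nu_c^{\mu}=\{(s,h)\in\nu_c:\ \nu_h\succeq_h\mu_h\}.
\]
These are the jobs of $c$ from which no hospital heading for $\mu$ would dismiss
it.

\begin{definition}
The matching $\nu$ \emph{obstructs} $\mu$ \emph{at} $c$ if $\nu_c\succ_c\mu_c$ and
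$\nu_c^{\mu}\succ_c\mu_c$. It \emph{obstructs} $\mu$ if it does so at some couple.
\end{definition}

Obstruction at $c$ depends on $\nu$ only through $\nu_c$. No matching obstructs
itself.

\begin{remark}\label{rem:plain}
Let $\mu$ be admissible. If $\nu_c$ blocks $\mu$, then $\nu$ obstructs $\mu$ at
$c$. If $\nu$ obstructs $\mu$ at $c$, then $\nu_c^\mu$ blocks $\mu$, and both
$\nu_c^\mu$ and $\nu_c$ are acceptable to $c$. Call a market \emph{plain} if no
acceptable placement of a couple is properly contained in another. In a plain
market, therefore, $\nu$ obstructs $\mu$ if and only if some $\nu_c$ blocks $\mu$.
Marriage markets are plain.
\end{remark}

The next proposition refines Proposition~1 of Atay et al.\ (2025). It assumes only
admissibility, which is what Lemma~\ref{lem:adm} provides.\footnote{The idea of
first dissolving matches and then forming the target matching is the one used by
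Mauleon, Vannetelbosch and Vergote (2011, Lemma~1) and by Atay et al.}

\begin{proposition}\label{prop:dom}
Let $\mu$ be admissible and $\nu\neq\mu$. Then $\mu\gg\nu$ if and only if $\nu$
does not obstruct $\mu$.
\end{proposition}

\begin{proof}
Suppose that $\nu$ obstructs $\mu$ at $c$ and that a sequence
$\nu^0,\dots,\nu^\ell$ shows $\mu\gg\nu$. Since $\nu_c^\mu\neq\emptyset$ and
$|\nu_c|\le2$, a set between $\nu_c^\mu$ and $\nu_c$ equals one of them, so $c$
prefers it to $\mu_c$. We claim that
$\nu_c^\mu\subseteq\nu^k_c\subseteq\nu_c$ for all $k$. This holds for $k=0$. If it
holds for $k$, then neither $c$ nor any hospital of $\nu_c^\mu$ is in $T_k$. Hence
$c$ gains no pair and loses no pair of $\nu_c^\mu$, and the claim holds for $k+1$.
For $k=\ell$ we get $\mu_c\succ_c\mu_c$, a contradiction.

Suppose now that $\nu$ does not obstruct $\mu$. We reach $\mu$ in three steps,
omitting any step that changes nothing. First, for each $c$ with
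$\nu_c\succ_c\mu_c$, the hospitals of $\nu_c\setminus\nu_c^\mu$ dismiss their
students. These hospitals strictly prefer $\mu$. As there is no obstruction, every
couple now weakly prefers $\mu$ to the current matching. Second, the couples that
strictly prefer $\mu$ give up all their jobs. The resulting matching $\lambda$ has
$\lambda_c\in\{\emptyset,\mu_c\}$ for all $c$. Third, the agents involved in
$\mu\setminus\lambda$ form these pairs. They are unmatched in $\lambda$ and
matched in $\mu$, so they strictly prefer $\mu$ by admissibility.
\end{proof}

\begin{theorem}\label{thm:char}
A set $V$ of matchings is a farsighted stable set if and only if
\begin{itemize}
\item[(a)] every member of $V$ is admissible,
\item[(b)] every member of $V$ obstructs every other member, and
\item[(c)] no matching obstructs all members of $V$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:adm} we may assume (a). By Proposition~\ref{prop:dom}, internal
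stability is then (b), and external stability says that no matching outside $V$
obstructs all members. The latter is (c), because a member of $V$ does not
obstruct itself.
\end{proof}

For $V=\{\mu\}$, condition (b) is empty. By Remark~\ref{rem:plain} and
Lemma~\ref{lem:stable}, conditions (a) and (c) say that $\mu$ is stable. This is
Theorem~1 of Atay et al.\ (2025).

\section{Markets with responsive preferences}\label{sec:resp}

A couple has \emph{responsive} preferences if each member has a strict ranking of
$H\cup\{u\}$, and the couple gains whenever one member moves up that ranking while
the other stays put. We first work with single students. Our market consists of
disjoint copies of the following one.

\begin{example}\label{ex:cell}
There are twelve agents $v_j,a_j,b_j$, $j\in\Z_4$. The students are
$v_0,v_2,a_1,a_3,b_1,b_3$, and the other six agents are hospitals. Acceptable
partners are listed from best to worst.
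\[
\begin{array}{ccc}
P_{v_j}&P_{a_j}&P_{b_j}\\ \hline
a_j&b_{j-1}&v_j\\
v_{j+1}&v_j&a_{j+1}\\
v_{j-1}&&\\
b_j&&
\end{array}
\]
Write $e_j$ for the pair $v_jv_{j+1}$. A \emph{letter} is one of the six sets
$\{0\}$, $\{1\}$, $\{2\}$, $\{3\}$, $E=\{0,2\}$, $O=\{1,3\}$. To each letter $L$
we attach a matching $\sigma(L)$:
\begin{align*}
\sigma(L)&=\{e_j:j\in L\}\cup\{b_ja_{j+1}:j\in\Z_4\}\qquad\text{for }L=E,O,\\
\sigma(\{i\})&=\{e_i,\ v_{i+2}b_{i+2},\ v_{i+3}a_{i+3}\}\cup\{b_ja_{j+1}:j\neq i+2\}.
\end{align*}
In $\sigma(L)$ every agent has an acceptable partner, and $e_j\in\sigma(L)$
exactly when $j\in L$.
\end{example}

\begin{lemma}\label{lem:cell}
The matchings $\sigma(E)$ and $\sigma(O)$ have no blocking pair. The matching
$\sigma(\{i\})$ has exactly one, namely $e_{i+1}$.
\end{lemma}

\begin{proof}
The pairs $v_ja_j$, $b_ja_{j+1}$ and $v_jb_j$ are the last acceptable choices of
$a_j$, $b_j$ and $v_j$, respectively. As everybody has an acceptable partner, only
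a pair $e_j$ can block. In $\sigma(E)$ and $\sigma(O)$, if $e_j$ is absent then
$e_{j+1}$ is present, and $v_{j+1}$ prefers $e_{j+1}$ to $e_j$. In
$\sigma(\{i\})$, agent $v_{i+3}$ has its first choice, so $e_{i+2}$ and $e_{i+3}$
do not block. The pair $e_{i+1}$ blocks, because $v_{i+1}$ prefers $v_{i+2}$ to
$v_i$ and $v_{i+2}$ prefers $v_{i+1}$ to $b_{i+2}$.
\end{proof}

A \emph{cell} is an element $\kappa=(r,q)$ of $\Z_3\times\Z_5$, with row $r$ and
column $q$. A \emph{word} assigns a letter to each cell. A word $w$ \emph{hits} a
word $w'$ if there are a cell $\kappa$ and $i\in\Z_4$ with $w'(\kappa)=\{i\}$ and
$i+1\in w(\kappa)$. Consider the following two words, where $i$ stands for $\{i\}$
and rows and columns are numbered from $0$:
\[
A=\begin{pmatrix}O&2&0&0&2\\E&O&E&E&O\\E&E&O&O&E\end{pmatrix},\qquad
B=\begin{pmatrix}1&E&O&E&E\\3&O&E&E&E\\E&E&E&O&O\end{pmatrix}.
\]
Define their translates by $A_{r,q}(\kappa)=A(\kappa-(r,q))$ and
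$B_{r,q}(\kappa)=B(\kappa-(r,q))$. Let $W$ be the set of these thirty words.

\begin{lemma}\label{lem:words}
Every word of $W$ hits every other word of $W$. No word, in $W$ or not, hits all
words of $W$.
\end{lemma}

\begin{proof}
By definition, for any word $w$,
\begin{align}
w\text{ hits }A_{r,q}&\iff 3\in w(r,q\pm1)\ \text{ or }\ 1\in w(r,q\pm2),\label{eq:A}\\
w\text{ hits }B_{r,q}&\iff 2\in w(r,q)\ \text{ or }\ 0\in w(r+1,q),\label{eq:B}
\end{align}
where one choice of sign suffices. In particular, $w$ hits $A_{r,q}$ if it has an
$O$ in row $r$ outside column $q$. It hits $B_{r,q}$ if it has an $E$ at $(r,q)$
or at $(r+1,q)$.

Hitting is invariant under translation, so for the first statement it is enough to
consider $A$ and $B$. The two rules just given show that $A$ hits all other words
of $W$ except possibly $B_{0,\pm1}$ and $B_{2,\pm2}$. It hits these by
\eqref{eq:B}, since $A(0,\pm1)=\{2\}$ and $A(0,\pm2)=\{0\}$. The same rules show
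that $B$ hits all other words of $W$ except possibly $A_{0,2}$ and $A_{1,1}$. It
hits these by \eqref{eq:A}, since $B(0,0)=\{1\}$ and $B(1,0)=\{3\}$.

Suppose that $w$ hits all words of $W$. Call a cell odd if its letter in $w$ is
contained in $O$. By \eqref{eq:A}, for all $r$ and $q$, row $r$ has an odd cell
outside column $q$. So each row has at least two odd cells, and there are at least
six in total. One of the five columns then contains two of them, which we can
write as $(r,q)$ and $(r+1,q)$. By \eqref{eq:B}, $w$ does not hit $B_{r,q}$, a
contradiction.
\end{proof}

\begin{theorem}\label{thm:marriage}
For every $n\ge1$ there is a marriage market with $90n$ agents on each side, each
with at most four acceptable partners, that has a farsighted stable set consisting
of $30^n$ unstable matchings. There is also a market with $90n$ two-member
couples, all with responsive preferences, that has such a set.
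\end{theorem}

\begin{proof}
Take one copy of Example~\ref{ex:cell} for each $(d,\kappa)$, where
$d\in\{1,\dots,n\}$ and $\kappa$ is a cell. Agents in different copies find each
other unacceptable. For $p\in W^n$, let $\mu^p$ be the matching equal to
$\sigma(p_d(\kappa))$ on copy $(d,\kappa)$, and let $V=\{\mu^p:p\in W^n\}$. These
$30^n$ matchings are admissible. By Lemma~\ref{lem:cell}, the blocking pairs of
$\mu^p$ are the pairs $e_{i+1}$ of the copies $(d,\kappa)$ with
$p_d(\kappa)=\{i\}$. In particular $\mu^p$ is unstable.

If $p\ne p'$, then $p_d$ hits $p'_d$ for some $d$, by Lemma~\ref{lem:words}. So
$\mu^p$ contains a blocking pair of $\mu^{p'}$, and condition (b) of
Theorem~\ref{thm:char} holds.

Let $\nu$ be any matching. In each copy $(d,\kappa)$, the set $\{j:e_j\in\nu\}$
has no two consecutive elements, so it lies in a letter
$w_d(\kappa)\in\{E,O\}$. By Lemma~\ref{lem:words}, for each $d$ there is
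$p_d\in W$ that $w_d$ does not hit. Then $\nu$ contains no blocking pair of
$\mu^p$. By Remark~\ref{rem:plain}, condition (c) holds, and $V$ is a farsighted
stable set.

For the second statement, give each student $s$ a partner $s'$, and add a hospital
$h_s$ such that $s'$ and $h_s$ find only each other acceptable. The old hospitals
find the new students unacceptable, and the old students find the new hospitals
unacceptable. Take any responsive preferences for the couples. Let $\bar\mu^p$ be
$\mu^p$ together with all pairs $(s',h_s)$. It is admissible. A placement of
$(s,s')$ that blocks $\bar\mu^p$ is acceptable to its hospitals, so it equals
$(h,h_s)$ or $(h,u)$, where $h$ is an old hospital or $u$. By responsiveness, $s$
prefers $h$ to her hospital in $\mu^p$, so $(s,h)$ blocks $\mu^p$. Thus a matching
that obstructs $\bar\mu^p$ contains a blocking pair of $\mu^p$, and (c) follows as
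before. Conversely, if $(s,h)$ blocks $\mu^p$, then $(h,h_s)$ blocks $\bar\mu^p$.
This gives (b) and the instability of $\bar\mu^p$.
\end{proof}

\begin{remark}
For marriage markets our definitions are those of Mauleon, Vannetelbosch and
Vergote (2011), so the case $n=1$ is a counterexample to their Theorem~2. Their
description of indirect dominance and their result on singletons are not affected.
The counterexample does not depend on short lists: appending all remaining
partners at the bottom of each list creates no new blocking pair. Finally, the
market can be viewed as a roommate market with a stable matching, in which agents
of the same side are mutually unacceptable. Such agents are willing to separate on
the way to any $\mu^p$, so $V$ remains a farsighted stable set. This answers the
question of Klaus, Klijn and Walzl (2011).
\end{remark}

\section{Markets with unrestricted preferences}\label{sec:gen}

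In Theorem~\ref{thm:marriage}, the members of $V$ correspond to the points of
$W^n$. With complementarities, a member can stand for a whole box of points, and a
circuit can decide which boxes are available. Conditions (b) and (c) then say that
the boxes form a partition.

A \emph{box} is a vector $\beta\in(W\cup\{*\})^m$. We identify it with the set of
points $p\in W^m$ such that $p_d=\beta_d$ whenever $\beta_d\ne*$. Two boxes are
disjoint exactly when they carry different words in some coordinate.

We use the following problem, \textsc{Succinct 3SAT}. A formula has its variables
and its clauses indexed by $\{0,1\}^n$. It is given by a Boolean circuit that maps
a clause $\gamma$ to its three literals, the $k$-th of which reads ``variable
$\xi(\gamma,k)$ has value $\varepsilon(\gamma,k)$''. Deciding whether the formula
is satisfiable is NEXP-complete under polynomial-time many-one reductions
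(Papadimitriou and Yannakakis, 1986; Papadimitriou, 1994, Section~20.1).

\begin{lemma}\label{lem:box}
From an instance of \textsc{Succinct 3SAT} one can compute in polynomial time an
integer $m$, a point $p^*\in W^m$ and a circuit that recognizes a family $\B$ of
boxes, such that:
\begin{itemize}
\item[(i)] $W^m$ can be partitioned into members of $\B$ if and only if the
formula is satisfiable;
\item[(ii)] $\{p^*\}\in\B$, and no other member of $\B$ contains $p^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Give three words of $W$ the names $\mathbf0,\mathbf1,\mathbf2$, and use the first
two as bits. Let $m=4n+2$. Write a point as
$(\gamma;\xi_1,\xi_2,\xi_3;\omega_0,\omega_1)$, with four blocks of length $n$
followed by two single coordinates. For all variables $\xi$ and clauses $\gamma$,
\emph{mark} the points
\[
(\mathbf0^n;\xi,\xi,\xi;\mathbf0,\mathbf0)\quad\text{and}\quad
(\gamma;\xi(\gamma,1),\xi(\gamma,2),\xi(\gamma,3);\mathbf1,\mathbf1).
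\]
The family $\B$ consists of the following boxes:
\begin{itemize}
\item for each variable $\xi$ and $\varepsilon\in\{0,1\}$, the box
$X(\xi,\varepsilon)$ that fixes $\xi_1=\xi_2=\xi_3=\xi$ and
$\omega_\varepsilon=\mathbf0$;
\item for each clause $\gamma$ and $k\in\{1,2,3\}$, the box $Z(\gamma,k)$ that
fixes the first block to $\gamma$, and fixes $\xi_k=\xi(\gamma,k)$ and
$\omega_{\varepsilon(\gamma,k)}=\mathbf1$;
\item the singleton of each unmarked point.
\end{itemize}
Membership in $\B$ is decidable in polynomial time from the given circuit, which
yields the required circuit. The point $p^*=(\mathbf2,\dots,\mathbf2)$ satisfies
(ii).

The marked point of $\xi$ lies in exactly the two boxes $X(\xi,\cdot)$, and that
of $\gamma$ in exactly the three boxes $Z(\gamma,\cdot)$. Boxes of different
variables are disjoint, and so are boxes of different clauses. Moreover
$X(\xi,\varepsilon)$ meets $Z(\gamma,k)$ if and only if $\xi=\xi(\gamma,k)$ and
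$\varepsilon\ne\varepsilon(\gamma,k)$. So a partition selects a value for every
variable and a true literal in every clause. Conversely, such a selection gives
disjoint boxes that cover all marked points, and singletons complete them to a
partition.
\end{proof}

We now rewrite the circuit for $\B$ by the standard encoding into exactly-one
constraints (compare Schaefer, 1978). There is a set $Y$ of \emph{switches} and a
list of \emph{constraints} $K\subseteq Y$. A \emph{solution} is a subset of $Y$
that meets every constraint exactly once. Let the inputs of the circuit be the
indicators of $\beta_d=a$, for $d\le m$ and $a\in W\cup\{*\}$, and let all gates
have two inputs. For each wire $g$, take switches $g^0,g^1$ and the constraint
$\{g^0,g^1\}$. For each gate $g=\varphi(g_1,g_2)$, take four new switches
$t_{00},t_{01},t_{10},t_{11}$ and the constraints
\begin{gather*}
\{t_{00},t_{01},t_{10},t_{11}\},\qquad\{g_1^0,t_{10},t_{11}\},\qquad
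\{g_2^0,t_{01},t_{11}\},\\
\{g^0\}\cup\{t_{ij}:\varphi(i,j)=1\}.
\end{gather*}
Let $y_{d,a}$ be the switch $g^1$ of the input ``$\beta_d=a$'', and let $y^*$ be
that of the output. Add the constraint $\{y^*\}$ and, for each $d$, the constraint
$\{y_{d,a}:a\in W\cup\{*\}\}$. Solutions are then the accepting computations. So
there is exactly one solution $Y_\beta$ for each $\beta\in\B$, and there are no
others. It contains $y^*$, and it contains $y_{d,a}$ if and only if $a=\beta_d$.
We list every constraint twice and treat the copies as distinct, so that every
switch lies in at least two constraints.

From these data we build a couples market $P$. Everything not listed below is
unacceptable.

\paragraph{Squares and a triangle.}
For each $d\le m$ and each cell $\kappa$ there is a \emph{square} $(d,\kappa)$. It
has hospitals $v_j$, $j\in\Z_4$, and four couples. The only acceptable placement
of the $j$-th couple is $e_j=(v_j,v_{j+1})$. Hospital $v_j$ ranks first its
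\emph{high visitors}, then its student in $e_j$, then its student in $e_{j-1}$,
and then its \emph{low visitors}. Visitors are defined below, and those of the
same kind are ranked arbitrarily. There is also one \emph{triangle}, built in the
same way with $\Z_3$ in place of $\Z_4$. Its placements are called
$f_0,f_1,f_2$.\footnote{The triangle is the preference cycle of the roommate
example of Gale and Shapley (1962).}

\paragraph{Visits.}
Some switches have \emph{visits}, each of which is a hospital labeled high or low.
\begin{itemize}
\item For $w\in W$ and each cell $\kappa$ with $w(\kappa)=\{i\}$, the switch
$y_{d,w}$ has a low visit to $v_{i+2}$ and a high visit to $v_{i+3}$ in square
$(d,\kappa)$.
\item The switch $y_{d,*}$ has high visits to $v_0$ and $v_2$ in square
$(d,\kappa)$, for every cell $\kappa$.
\item The switch $y^*$ has high visits to two hospitals of the triangle.
\end{itemize}

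\paragraph{Rings.}
A \emph{ring} is a cyclically ordered list of at least two couples, each with its
own \emph{home} hospital. The home of a couple ranks first the first student of
the preceding couple, and second the first student of the couple itself. The
\emph{master ring} has a couple $c_K$ for each constraint $K$. The ring of a
switch $y$ has a couple $c_{K,y}$ for each constraint $K\ni y$, and one couple for
each visit of $y$. There are further hospitals $z_K$ and $x_{K,y}$, for $y\in K$.
In the table, $h$ is the home of the couple and $h^+$ is the home of the next
couple in its ring.
\[
\begin{array}{lll}
\text{Couple}&\text{Rest placement}&\text{Shift placements}\\ \hline
c_K&(h,z_K)&(h^+,x_{K,y}),\ y\in K\\
c_{K,y}&(h,x_{K,y})&(h^+,z_K)\\
\text{visit to }v&(h,u)&(h^+,v)
\end{array}
\]
Each of these couples ranks its rest placement first, followed by its shift
placements in any order. The hospitals $z_K$ and $x_{K,y}$ accept the students
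that the table sends to them, and rank first the one who comes in a rest
placement. The second student of a visit couple is a high or low visitor of $v$,
according to the label of the visit.

\medskip
Let $P^-$ be the market built in the same way without the triangle and without the
visits to it. Both markets are plain and can be computed in polynomial time.

Call a matching \emph{regular} if it is admissible, no rest placement blocks it,
and no $e_j$ or $f_j$ has both of its hospitals vacant. A ring \emph{rests}
(\emph{shifts}) if all of its couples hold rest (shift) placements.

\begin{lemma}\label{lem:reg}
Every regular matching $\mu$ of $P$ or $P^-$ is of one of two kinds.
\begin{itemize}
\item[(i)] \emph{Dormant.} All rings rest. In $P$, $\mu$ contains exactly one
$f_i$, and $f_{i+1}$ is its only blocking placement. In $P^-$, $\mu$ is stable.
\item[(ii)] \emph{Active, with a box $\beta\in\B$.} The master ring and the rings
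of $Y_\beta$ shift, and the other rings rest. The matching contains no $f_i$. In
square $(d,\kappa)$ it contains no $e_j$ if $\beta_d=*$, and it contains $e_i$ and
no other $e_j$ if $\beta_d(\kappa)=\{i\}$. Its blocking placements are exactly the
$e_{i+1}$ of the squares with $\beta_d(\kappa)=\{i\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that a ring couple does not hold its rest placement. That placement is the
couple's first choice, and also the first choice of its second hospital if it has
one. Since it does not block, the couple's home employs the first student of the
preceding couple. By admissibility, the preceding couple holds a shift placement.
Repeating the argument around the ring, we see that every ring rests or shifts.

If the master ring rests, it occupies every $z_K$, so no other ring can shift.
Suppose that it shifts. Then each $c_K$ occupies some $x_{K,y}$, so the ring of
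this $y$ shifts. No other switch of $K$ shifts, because $z_K$ has one position.
The shifting switches therefore form a solution $Y_\beta$.

In both cases no placement of a ring couple blocks $\mu$. Indeed, only acceptable
placements can block, resting couples have their first choice, and rest placements
do not block by assumption. This leaves the unused shift placements
$(h^+,x_{K,y'})$ of a shifting couple $c_K$. There the ring of $y'$ rests, so
$x_{K,y'}$ employs a student it prefers.

The preferences in a square give the following rule: $e_j$ blocks $\mu$ if and
only if $\mu$ contains neither $e_j$ nor $e_{j+1}$, and neither $v_j$ nor
$v_{j+1}$ employs a high visitor. The same rule holds in the triangle. For each
$d$ at most one switch $y_{d,a}$ shifts, so a square is in one of three states.
\begin{itemize}
\item It has no visitor. By regularity it contains $e_0,e_2$ or $e_1,e_3$, and no
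$e_j$ blocks.
\item It has a low visitor at $v_{i+2}$ and a high visitor at $v_{i+3}$. Only
$e_i$ fits, it is present by regularity, and exactly $e_{i+1}$ blocks.
\item It has high visitors at $v_0$ and $v_2$. No $e_j$ is present and none
blocks.
\end{itemize}
If $\mu$ is dormant, there are no visitors. By regularity the triangle contains
exactly one $f_i$, and by the rule exactly $f_{i+1}$ blocks. If $\mu$ is active,
then $y^*\in Y_\beta$, so every $f_j$ has a hospital that employs a high visitor.
No $f_j$ is then present, and none blocks.
\end{proof}

For $\beta\in\B$ we define a matching $\mu^\beta$. The master ring and the rings
of $Y_\beta$ shift, with $c_K$ using $x_{K,y}$ for the unique $y\in K\cap Y_\beta$.
The other rings rest. For each $d$ with $\beta_d\ne*$, square $(d,\kappa)$
contains the placements $e_j$, $j\in\beta_d(\kappa)$. All other couples are
unmatched. Each home, each $z_K$ and each $x_{K,y}$ is used exactly once, and the
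visitors use distinct hospitals outside the chosen $e_j$. So $\mu^\beta$ is an
admissible matching. The home of each shifting couple has its first choice, and
every $e_j$ and $f_j$ has an occupied hospital. Hence $\mu^\beta$ is regular, and
it is active with box $\beta$. Let $\mu^*$ be the matching $\mu^{\{p^*\}}$ of
$P^-$. It can be computed in polynomial time by evaluating the circuit.

\begin{proposition}\label{prop:red}
The following statements are equivalent:
\begin{itemize}
\item[(1)] $W^m$ can be partitioned into members of $\B$;
\item[(2)] $P$ has a farsighted stable set;
\item[(3)] $\mu^*$ belongs to a farsighted stable set of $P^-$.
\end{itemize}
\end{proposition}

\begin{proof}
We use Theorem~\ref{thm:char} and Remark~\ref{rem:plain} throughout.

Assume (1). In either market, let $V$ consist of the matchings $\mu^\beta$ for the
boxes $\beta$ of the partition. Two of these boxes $\beta,\beta'$ carry different
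words in some coordinate $d$. As $\beta_d$ hits $\beta'_d$, Lemma~\ref{lem:reg}
shows that $\mu^\beta$ contains a placement $e_j$ that blocks $\mu^{\beta'}$. So
(b) holds. Let $\nu$ be any matching. In square $(d,\kappa)$, the set
$\{j:e_j\subseteq\nu\}$ lies in a letter $w_d(\kappa)\in\{E,O\}$. For each $d$
choose $p_d\in W$ that $w_d$ does not hit, and let $\beta$ be the box of the
partition that contains $p$. By Lemma~\ref{lem:reg}, $\nu$ contains no placement
that blocks $\mu^\beta$. So (c) holds, and $V$ is a farsighted stable set. By
Lemma~\ref{lem:box}(ii), the partition uses $\{p^*\}$. This proves (2) and (3).

Conversely, let $V$ be a farsighted stable set of $P$, or a farsighted stable set
of $P^-$ that contains $\mu^*$. We prove (1) in four steps.

\emph{Step 1: in a member $\mu$ of $V$, no $e_j$ or $f_j$ has both hospitals
vacant.} Otherwise the couple of that placement is unmatched, by admissibility,
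and adding the placement to $\mu$ gives a matching $\nu$ that obstructs $\mu$. By
(a) and (b), $\mu$ obstructs each other member at some couple that is matched in
$\mu$. Such a couple has the same placement in $\nu$. So $\nu$ obstructs all
members, contrary to (c).

\emph{Step 2: test matchings.} For $p\in W^m$, let $\nu(p)$ consist of all rest
placements and, in each square $(d,\kappa)$, the placements $e_j$ with
$j\in p_d(\kappa)$. This is a matching, and in $P$ so is $\nu(p)\cup f_i$ for each
$i$. By (c), each of these matchings fails to obstruct some member of $V$. No rest
placement blocks such a member, so it is regular by (a) and Step~1.

\emph{Step 3: no regular member of $V$ is dormant.} In $P^-$ a dormant member
would be stable, so $\mu^*$ would not obstruct it, contrary to (b). In $P$, let
$\mu\in V$ be dormant and contain $f_i$. Fix any $p$, and take $\mu'\in V$ that is
not obstructed by $\nu(p)\cup f_{i+1}$. Then $\mu'$ is regular, and $\mu'\neq\mu$
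because $f_{i+1}$ blocks $\mu$. By (b), $\mu'$ contains $f_{i+1}$, the only
blocking placement of $\mu$. So $\mu'$ is dormant, and its only blocking placement
is $f_{i+2}$. As $\mu$ does not contain $f_{i+2}$, it does not obstruct $\mu'$,
contrary to (b).

\emph{Step 4: the boxes of the active members partition $W^m$.} Let $p\in W^m$,
and take $\mu\in V$ that is not obstructed by $\nu(p)$. By Steps~2 and~3 it is
active, say with box $\beta$. If $\beta_d\notin\{*,p_d\}$ for some $d$, then $p_d$
hits $\beta_d$, and $\nu(p)$ obstructs $\mu$. Hence $p\in\beta$.

Now let $\mu\ne\mu'$ be active members with boxes $\beta,\beta'$. By (b) and
Lemma~\ref{lem:reg}, there is a square $(d,\kappa)$ in which
$\beta'_d(\kappa)=\{i\}$ and $\mu$ contains $e_{i+1}$. Lemma~\ref{lem:reg},
applied to $\mu$, rules out both $\beta_d=*$ and $\beta_d=\beta'_d$. So $\beta$
and $\beta'$ are disjoint.
\end{proof}

\begin{theorem}\label{thm:nexp}
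For couples markets with unrestricted strict preferences, given by explicit lists,
the following problems are NEXP-complete.
\begin{itemize}
\item[(i)] Decide whether the market has a farsighted stable set.
\item[(ii)] Decide whether the market has a non-singleton farsighted stable set.
\item[(iii)] Decide whether a given matching belongs to a farsighted stable set.
This remains NEXP-complete when a stable matching is supplied with the input.
\end{itemize}
In particular, none of these problems is in NP.
\end{theorem}

\begin{proof}
There are at most $(|H|+1)^{|S|}$ matchings. One can therefore guess $V$ and check
the conditions of Theorem~\ref{thm:char} in exponential time, so the three
problems are in NEXP.

Lemma~\ref{lem:box} and Proposition~\ref{prop:red} reduce \textsc{Succinct 3SAT}
to (i) and to (iii). A stable matching of $P^-$ is given by all rest placements
together with $e_0$ and $e_2$ in every square, since this matching is regular and
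dormant. By Lemma~\ref{lem:box}(ii), every partition into members of $\B$ has at
least two boxes. By Step~4 above, every farsighted stable set of $P$ thus has at
least two members, and the reduction also applies to (ii).

Finally, NP is closed under polynomial-time many-one reductions, and
$\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem
(Cook, 1973).
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

Stability describes the farsighted stable sets with one element, and
Theorem~\ref{thm:char} describes all of them. The difference is already present in
marriage markets, where a farsighted stable set can consist entirely of unstable
matchings. With unrestricted couples, Theorem~\ref{thm:nexp} excludes every
polynomial-time test of whether a matching belongs to a farsighted stable set,
even one assisted by a certificate of polynomial length. This conclusion does not
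rest on any unproved hypothesis of complexity theory.

Two questions remain open. We have not tried to minimize the marriage market of
Theorem~\ref{thm:marriage}, and we do not know the smallest one with a
non-singleton farsighted stable set. Also, the proof of Theorem~\ref{thm:nexp}
uses complementarities between partners, so it does not determine the complexity
of problems (ii) and (iii) for marriage markets or for responsive couples.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Atay, A., S. Funck, A. Mauleon and V. Vannetelbosch (2025). Matching markets
with farsighted couples. \emph{Social Choice and Welfare} 64, 465--481. Results
are numbered as in arXiv:2304.12276 (April 2023).
\item Chwe, M. S.-Y. (1994). Farsighted coalitional stability. \emph{Journal of
Economic Theory} 63, 299--325.
\item Cook, S. A. (1973). A hierarchy for nondeterministic time complexity.
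\emph{Journal of Computer and System Sciences} 7, 343--353.
\item Diamantoudi, E. and L. Xue (2003). Farsighted stability in hedonic games.
\emph{Social Choice and Welfare} 21, 39--61.
\item Do\u{g}an, B. and L. Ehlers (2026). Existence of myopic-farsighted stable
sets in matching markets. \emph{Econometrica} 94, 811--841.
\item Faenza, Y., C. Stein and J. Wan (2022). Internal closedness and von
Neumann--Morgenstern stability in matching theory: structures and complexity.
arXiv:2211.17050.
\item Gale, D. and L. S. Shapley (1962). College admissions and the stability of
marriage. \emph{American Mathematical Monthly} 69, 9--15.
\item Harsanyi, J. C. (1974). An equilibrium-point interpretation of stable sets
and a proposed alternative definition. \emph{Management Science} 20, 1472--1495.
\item Klaus, B. and F. Klijn (2005). Stable matchings and preferences of couples.
\emph{Journal of Economic Theory} 121, 75--106. Corrigendum with T. Nakamura
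(2009), same journal, 144, 2227--2233.
\item Klaus, B., F. Klijn and M. Walzl (2011). Farsighted stability for roommate
markets. \emph{Journal of Public Economic Theory} 13, 921--933.
\item Mauleon, A., V. Vannetelbosch and W. Vergote (2011). Von
Neumann--Morgenstern farsightedly stable sets in two-sided matching.
\emph{Theoretical Economics} 6, 499--521.
\item Papadimitriou, C. H. (1994). \emph{Computational Complexity}.
Addison-Wesley.
\item Papadimitriou, C. H. and M. Yannakakis (1986). A note on succinct
representations of graphs. \emph{Information and Control} 71, 181--185.
\item Roketskiy, N. (2012). Farsightedly stable matchings. Working paper.
\item Ronn, E. (1990). NP-complete stable matching problems. \emph{Journal of
Algorithms} 11, 285--304.
\item Roth, A. E. (1984). The evolution of the labor market for medical interns
and residents: a case study in game theory. \emph{Journal of Political Economy}
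92, 991--1016.
\item Schaefer, T. J. (1978). The complexity of satisfiability problems.
\emph{Proceedings of the 10th ACM Symposium on Theory of Computing}, 216--226.
\end{list}

\end{document}
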